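# The Structural Dimension after Screening in Sufficient Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract:** Lack-of-fit tests for dimension reduction are run on a screened set of covariates when the dimension $p$ is ultrahigh, and they are justified by assuming that no active covariate is missed. We determine what happens to the tested hypothesis without this assumption. Let the covariates have a finite mean and a density that is positive on an open convex set. We give an exact formula for the largest structural dimension that a $d$-index regression can have on a given subset of covariates. For $1\le d<s<p$, this dimension never exceeds $d$ on subsets of size $s$ if and only if the covariates consist of a Gaussian block and single coordinates, all mutually independent. Under every non-Gaussian elliptical design, one missed covariate can turn a single-index model into a model of full dimension. Between these extremes we prove a structure theorem for positive continuous densities on $\mathbb R^p$. Suppose that the dimension never rises by more than $k$ on subsets of size $s$, where $k<d$ and $d+k<s<p-k$. Then the log density is the sum of a quadratic in one block, univariate functions of the other coordinates, and a function of at most $7k$ linear combinations. Conversely, this form with $r$ linear combinations limits the rise to $r$. Neither bound depends on $p$.

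*Key words and phrases:* Central mean subspace, Characterization of the normal law, Lack-of-fit test, Nonlinear confounding, Sure screening.

## 1. Introduction

Consider the regression of an integrable response $y\in\mathbb R^q$ on covariates $x=(X_1,\dots,X_p)^\top$. Following Cook and Li (2002), the structural dimension $\dim(y\mid x)$ is the smallest $d$ such that
$$E(y\mid x)=g(B^\top x)\tag{1.1}$$
for some $p\times d$ matrix $B$ and some function $g$. To check a proposed reduction is to test
$$H_0:\ \dim(y\mid x)\le d_0.\tag{1.2}$$

For ultrahigh dimensional data, Zhang, Zhong and Zhu (2020) proposed the lack-of-fit test with screening (LOFTS). It selects a set $S$ of covariates on half of the data by martingale difference correlation (Shao and Zhang, 2014), and tests $\dim(y\mid x_S)\le d_0$ on the other half. Their Theorem 1 shows that the two hypotheses agree when $S$ contains every active covariate. Their Section 5 gives a design in which one missed covariate inflates the size. They suggest multiple splitting (Meinshausen, Meier and Bühlmann, 2009) as a remedy, but the supporting theorem again assumes that no active covariate is missed asymptotically.

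This sure screening property (Fan and Lv, 2008) is the usual basis of inference after screening, from Wasserman and Roeder (2009) to recent work on single-index models (Xu et al., 2026). It is also known to fail in practice (Bühlmann and Mandozzi, 2014). It is therefore natural to ask for which covariate distributions it is needed, and how many spurious dimensions its failure can create.

That dependence among covariates can distort a low dimensional view of a regression is well known (Cook, 1994, 1998), and Li (1997) studied the phenomenon as nonlinear confounding. Our upper bounds use an elementary observation familiar from this literature: omitted covariates do no harm if they equal a linear function of the retained ones plus independent noise. We know of no converse. The closest characterization is that of Eaton (1986), by which the linearity condition holds in all directions only for elliptical designs. One might thus expect elliptical designs to be safe, but apart from the Gaussian they are as unsafe as possible.

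We obtain three main results. The first two assume a finite mean and a density that is positive on an open convex set. The third also requires the density to be positive and continuous on $\mathbb R^p$.

1. Theorem 1 computes the largest value of $\dim(y\mid x_S)$ over all $d$-index models, for each design and each $S$.
2. Theorem 2 identifies all designs under which screening cannot raise the dimension.
3. Theorem 3 shows that the largest possible rise equals, up to universal constants, the number of linear combinations needed to describe the departure of the design from this class.

The proof of Theorem 2 uses a functional equation of Darmois–Skitovich type (Kagan, Linnik and Rao, 1973). The proof of Theorem 3 turns the problem into one about almost invariant subspaces of the Hessians of the log density. Its linear algebra is in the spirit of Marcoux, Popov and Radjavi (2013), although we need none of their results.

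Section 2 gives the exact formula and its consequence for two-stage tests. Section 3 contains the two characterizations, Section 4 gives examples, and Section 5 replaces screening by an arbitrary linear map. Conditions and proofs follow the main text.

We use the following notation. The complement of $S\subseteq\{1,\dots,p\}$ is $T$, the coordinate vectors are $e_j$, and $\mathbb R^S$ is the span of $\{e_j:j\in S\}$. Independence is written $\perp\!\!\!\perp$. The derivative $\partial_v$ in direction $v$ is taken in the sense of distributions, and $\partial_j=\partial_{e_j}$.

## 2. Testing without Sure Screening

### 2.1 The Dimension of a Screened Regression

Fix the law of $x$. For $d\ge1$ and nonempty $S$, define
$$\delta_S(d)=\max\{\dim(y\mid x_S):\ \dim(y\mid x)\le d\},$$
where the maximum runs over all integrable responses.

For a random vector $z$, let $\nu(z\mid x_S)$ be the smallest $k$ such that
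$$z-Lx_S\ \perp\!\!\!\perp\ x_S\ \mid\ \Gamma^\top x_S\tag{2.1}$$
for some matrix $L$ and some matrix $\Gamma$ with $k$ columns. It counts the directions in which $x_S$ affects $z$ other than by a linear shift. Put
$$\nu_S=\nu(x_T\mid x_S),\qquad \nu_S(d)=\max_{C\in\mathbb R^{|T|\times d}}\nu(C^\top x_T\mid x_S).$$
Both are set to zero if $S$ or $T$ is empty.

**Theorem 1.** *Assume (C1). For every nonempty proper $S$ and every $d\ge1$,*
$$\delta_S(d)=\min\{|S|,\ d+\nu_S(d)\},\qquad \min(d,\nu_S)\le\nu_S(d)\le\nu_S.\tag{2.2}$$
*Moreover, for every $C$ there is a trigonometric polynomial $g$ with the following property. For Lebesgue almost every $A\in\mathbb R^{|S|\times d}$, the scalar response $y=g(A^\top x_S+C^\top x_T)+\varepsilon$, with independent standard normal $\varepsilon$, satisfies*
$$\dim(y\mid x_S)=\min\{|S|,\ d+\nu(C^\top x_T\mid x_S)\}.$$

The worst case thus needs neither a rough link nor special coefficients on the retained covariates.

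REMARK 1: Formula (2.2) also holds for the central subspace. The proof of the upper bound applies to the whole conditional law of $y$, and the extremal responses have additive noise.

REMARK 2: The upper bound is stable. Let $y$ be scalar and satisfy (1.1) with $|g|\le1$, and take any $L$ and any $\Gamma$ with $k$ columns. Then $E(y\mid x_S)$ is within mean squared distance $2I$ of a function of $d+k$ linear combinations, where $I$ is the conditional mutual information of $x_T-Lx_S$ and $x_S$ given $\Gamma^\top x_S$. To see this, replace the law of $x_T-Lx_S$ given $x_S$ by its law given $\Gamma^\top x_S$, and apply Pinsker's inequality.

### 2.2 A Two-Stage Test with an Adjusted Null Hypothesis

Theorem 1 identifies the hypothesis that the second stage is entitled to test.

**Algorithm 1.** LOFTS with an adjusted null hypothesis

- *Step 1.* Split the sample in two. Select a nonempty set $S$ from the first part by any rule.
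- *Step 2.* From what is known about the law of $x$, choose an integer $\delta\ge\delta_S(d_0)$.
- *Step 3.* Test $\dim(y\mid x_S)\le\delta$ on the second part, and reject (1.2) if this test rejects.

**Corollary 1.** *Assume (C1) and independent, identically distributed observations.*

*(i) Suppose that, for each set that may be selected, the test in Step 3 rejects with probability at most $\alpha+\epsilon_n$ when its own hypothesis is true. Then Algorithm 1 has size at most $\alpha+\epsilon_n$, however often screening fails.*

*(ii) If $\delta_S(d_0)>d_0$, there are two laws with the given design and the same law of $(y,x_S)$ such that the first satisfies (1.2), while the second has $E(y\mid x)=E(y\mid x_S)$ and $\dim(y\mid x)=\delta_S(d_0)$. Any test that uses only $(y,x_S)$ rejects equally often under both.*

Part (ii) shows that no better second-stage statistic can avoid the adjustment.

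## 3. Theoretical Properties

We first determine when no adjustment is needed.

**Theorem 2.** *Assume (C1), and fix integers $1\le d<s<p$. The following are equivalent.*

*(a) $\delta_S(d)\le d$ for every $S$ of size $s$.*

*(b) $\dim(y\mid x_S)\le\dim(y\mid x)$ for every $S$ and every integrable $y$.*

*(c) For some possibly empty set $G$, the vector $x_G$ is Gaussian, and $x_G$ and the coordinates $X_j$, $j\notin G$, are mutually independent.*

Protecting single-index models on pairs of covariates therefore already protects every model on every subset.

REMARK 3: For sparse models, apply the theorem to subvectors of $x$. Protecting the $d$-index models with at most $s+1$ active covariates on sets of size $s$ forces every $(s+1)$-dimensional marginal to have the form (c). Models with at most $a$ active covariates are protected on these sets if all marginals of dimension at most $s+a$ have that form.

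Next we describe the designs under which the rise is bounded. Let $f$ be the density of $x$, and consider representations
$$\log f(x)=Q_0(x_G)+\sum_{j\notin G}h_j(x_j)+h_0(U^\top x).\tag{3.1}$$
Here $Q_0$ is a polynomial of degree at most two, the functions $h_j$ and $h_0$ are continuous, and $U$ is a $p\times r$ matrix. Let $r^*$ be the smallest $r$ for which (3.1) holds. The case $r^*=0$ is the class in Theorem 2(c).

**Theorem 3.** *Assume (C2).*

*(i) $\delta_S(d)\le d+r^*$ for all $S$ and $d$.*

*(ii) Let $0\le k<d$ and $d+k<s<p-k$. If $\delta_S(d)\le d+k$ for every $S$ of size $s$, then $r^*\le7k$. In addition, $\delta_S(d')\le d'+k$ for all $S$ and $d'$.*

*(iii) The largest rise $\Delta=\max_{S,d}\{\delta_S(d)-d\}$ satisfies*
$$\Delta\le r^*\le14\Delta+7.$$

Along a sequence of designs with $p\to\infty$, the number of spurious dimensions thus stays bounded if and only if $r^*$ does. Algorithm 1 may always use $\delta=d_0+r^*$.

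REMARK 4: We do not know whether part (ii) has an analogue for $k\ge d$, and we do not claim that the constants are optimal. The theorems concern the population regression. They do not calibrate the second-stage statistic, estimate $r^*$ from data, or cover discrete covariates.

## 4. Examples

**Example 1.** The main simulations of Zhang, Zhong and Zhu (2020) use Gaussian covariates. By Theorem 2, their null hypothesis remains true on every screened set.

In their Section 5, $X_4=(0.5-X_1-X_3)^2+\varepsilon_1$ with standard normal $\varepsilon_1$, and the other covariates are Gaussian. This design has the form (3.1) with $U=(e_1+e_3,e_4)$, so screening creates at most two dimensions for any $p$. If $X_4$ is dropped and $X_1,X_3$ are kept, then $\nu_S=1$ and $\delta_S(1)=2$. This accounts for the size inflation they report.

**Example 2.** Elliptical designs are at the opposite extreme.

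**Corollary 2.** *Let $x$ be elliptical, non-Gaussian and satisfy (C1). For every nonempty $S$ and every $j\notin S$, there is a single-index model with active covariates in $S\cup\{j\}$ and $\dim(y\mid x_S)=|S|$.*

This failure occurs with the screening rule of LOFTS. Let $(Z_1,\dots,Z_p)$ have a spherical $t$ distribution with more than two degrees of freedom, and fix $2\le s<p$. Put $X_{s+1}=Z_{s+1}-s^{-1}\sum_{j\le s}Z_j$ and $X_j=Z_j$ otherwise. Let
$$y=\sin\zeta+\varepsilon,\qquad \zeta=\sum_{j\le s+1}Z_j=(1+s^{-1})\sum_{j\le s}X_j+X_{s+1},$$
where $\varepsilon$ is independent standard normal.

For $j>s$, the law of $\zeta$ given $X_j$ is symmetric, so $E(y\mid X_j)=0$. For $j\le s$, $E(y\mid X_j)$ is $\sin X_j$ times a positive function. Hence, for fixed $p$, the $s$ largest sample martingale difference correlations give $S=\{1,\dots,s\}$ with probability tending to one. On this set,
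$$E(y\mid x_S)=\sin\Big(\sum_{j\le s}X_j\Big)\,E(\cos Z_{s+1}\mid x_S).$$
This function is continuous and nonzero. It vanishes at infinity because the conditional scale of $Z_{s+1}$ diverges. It is therefore constant along no direction, and $\dim(y\mid x_S)=s$.

The true dimension is one, yet any consistent second-stage test rejects every $d_0<s$ with probability tending to one. It does so on each of any fixed number of splits. With Gaussian $Z$ the same covariate is missed, but the screened regression stays single-index.

## 5. An Extension: Linear Pre-Reduction

The first stage may instead retain linear combinations $R^\top x$, as with principal components or random projections. Independent non-Gaussian coordinates then lose their special status.

Let $r^\circ$ be the smallest $r$ such that
$$\log f(x)=Q_0(x)+h_0(U^\top x),$$
with $Q_0$ of degree at most two and $U$ of size $p\times r$. This is the form of density used in non-Gaussian component analysis (Blanchard et al., 2006).

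**Theorem 4.** *Assume (C2). Then $\dim(y\mid R^\top x)\le\dim(y\mid x)+r^\circ$ for all $R$ and $y$. Conversely, let $0\le k<d$ and $d+k<s<p-k$. If $\dim(y\mid R^\top x)\le d+k$ for every $p\times s$ matrix $R$ of rank $s$ and every $y$ with $\dim(y\mid x)\le d$, then $r^\circ\le2k$.*

For $k=0$, this characterizes the Gaussian law.

## Appendix: Regularity Conditions

(C1) *(The Support)* $E\|x\|<\infty$, and $x$ has a density $f$ that is positive on an open convex set and zero outside it.

(C2) *(The Density)* $E\|x\|<\infty$, and $x$ has a positive continuous density $f$ on $\mathbb R^p$.

## Supplementary Materials: Proofs

### S1. Preliminaries

Write $u=x_S$, $w=x_T$ and, in S1 and S2, $s=|S|$. Under (C1), the law of $u$ is equivalent to Lebesgue measure on an open convex set $\Omega$. Since the sections of $\Omega$ are connected, a bounded $F$ on $\Omega$ is almost everywhere a function of $\Gamma^\top u$ if and only if $\partial_vF=0$ for all $v\in\ker\Gamma^\top$. The structural dimension of a bounded regression function $F$ is therefore the rank of $v\mapsto\partial_vF$.

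For a random vector $z$, let $\psi(\tau,u)=E(e^{i\tau^\top z}\mid u)$, and define the linear space
$$\mathcal N(z)=\{(v,\eta):\ \partial_v\psi(\tau,\cdot)=i\tau^\top\eta\,\psi(\tau,\cdot)\text{ for all }\tau\}.\tag{S.1}$$
Let $V(z)$ be its projection on the first component. The projection is injective, because $\psi(\tau,\cdot)\to1$ as $\tau\to0$, so that $(0,\eta)\in\mathcal N(z)$ forces $\eta=0$.

**Lemma 1.** *Under (C1), $\nu(z\mid u)=s-\dim V(z)$ and $V(w)=\bigcap_cV(c^\top w)$.*

*Proof.* Relation (2.1) holds if and only if $e^{-i\tau^\top Lu}\psi(\tau,u)$ is a function of $\Gamma^\top u$ for every $\tau$. Equivalently, $(v,Lv)\in\mathcal N(z)$ for all $v\in\ker\Gamma^\top$. The space $\mathcal N(z)$ is the graph of a linear map on $V(z)$, which can be extended to a matrix $L$. This proves the first claim.

For the second, the inclusion $\subseteq$ follows by restricting $\tau$ to a line. Conversely, suppose that $(v,\eta(c))\in\mathcal N(c^\top w)$ for every $c$. Let $m(u)=E(w\mid u)$ and fix a small $t\ne0$. Taking conditional means in (2.1) gives
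$$c^\top\{m(u+tv)-m(u)\}=t\eta(c)$$
for almost every $u\in\Omega\cap(\Omega-tv)$. Thus $\eta(c)$ is linear, say $\eta(c)=c^\top\eta$. Applying (S.1) to $c^\top w$ with $\tau=1$, for every $c$, gives $(v,\eta)\in\mathcal N(w)$. ∎

For a continuous function $H$ on an open convex subset of $\mathbb R^p$, its *Hessian space* $\mathcal H$ is the real span of the real and imaginary parts of the symmetric matrices $\int H\,\nabla^2\phi$, over real test functions $\phi$. For $J\subseteq\{1,\dots,p\}$, put
$$W(J)=\operatorname{span}\{Me_j:M\in\mathcal H,\ j\in J\},\qquad \operatorname{ex}(J)=\dim W(J)-|J|.$$
We abbreviate $W(\{j\})$ to $W_j$. A vector $\xi$ is orthogonal to $W(J)$ if and only if $\partial_j\partial_\xi H=0$ for all $j\in J$. The excess $\operatorname{ex}$ is submodular, because the dimension of a sum of subspaces is submodular.

### S2. Proofs of Theorem 1 and the Corollaries

*Upper bound.* Let $E(y\mid x)=g(A^\top u+z)$ with $z=C^\top w$, and let $L,\Gamma$ attain $\nu=\nu(z\mid u)$. If $\kappa(\cdot\mid\Gamma^\top u)$ is the conditional law of $z-Lu$, then
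$$E(y\mid u)=\int g\{(A^\top+L)u+t\}\,\kappa(dt\mid\Gamma^\top u).$$
This is a function of at most $\min(s,d+\nu)$ linear combinations.

*Lower bound.* Each $\tau$ in (S.1) defines a subspace of $\mathbb R^{s+d}$, and $-\tau$ defines the same one. Hence $\mathcal N(z)$ is cut out by finitely many $\tau_1,\dots,\tau_m$ such that the $2m$ vectors $\pm\tau_l$ are distinct. Take $g(t)=\sum_l\cos(\tau_l^\top t)$. The screened regression function is
$$F_A(u)=\frac12\sum_{\tau\in\{\pm\tau_l\}}e^{i(A\tau)^\top u}\,\psi(\tau,u).$$
Choose a generic $A_0$, so that the vectors $\pm A_0\tau_l$ are distinct and
$$\dim\{V(z)\cap\ker A_0^\top\}=(s-\nu-d)_+.$$
For positive integers $\lambda$, set
$$K_\lambda=\{(v,-\lambda A_0^\top v):\ \partial_vF_{\lambda A_0}=0\}\subseteq\mathbb R^{s+d}.$$
Along a subsequence, these spaces have constant dimension and converge to a space $K$ of that dimension.

Let $(v,\eta)\in K$ be the limit of $(v_\lambda,\eta_\lambda)\in K_\lambda$. Then $A_0^\top v=-\lim\eta_\lambda/\lambda=0$. Testing $\partial_{v_\lambda}F_{\lambda A_0}=0$ against $\phi(u)e^{-i\lambda(A_0\tau_l)^\top u}$ gives
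$$\int F_{\lambda A_0}(u)\,e^{-i\lambda(A_0\tau_l)^\top u}\,\{\partial_{v_\lambda}\phi+i\tau_l^\top\eta_\lambda\,\phi\}\,du=0.$$
By the Riemann–Lebesgue lemma, only the term $\tau=\tau_l$ survives in the limit, so
$$\int\psi(\tau_l,u)\{\partial_v\phi+i\tau_l^\top\eta\,\phi\}\,du=0.$$
This holds for all $l$ and $\phi$, so $(v,\eta)\in\mathcal N(z)$. Since $v$ determines $\eta$, we get $\dim K\le(s-\nu-d)_+$. Thus $F_A$ has dimension at least $\min(s,d+\nu)$ for some $A=\lambda A_0$.

This rank is witnessed by a nonzero minor with entries $\int F_A\,\partial_j\phi_l$. The minor is real analytic in $A$, since the $\phi_l$ have compact support and $\psi$ is bounded. It is therefore nonzero for almost every $A$. Maximizing over $C$ gives the equality in (2.2).

*The inequalities in (2.2).* Multiplying (2.1) for $w$ by $C^\top$ gives $\nu_S(d)\le\nu_S$. For the other inequality, build $C$ one column at a time. Appending a column $c$ replaces $V(C^\top w)$ by a subspace of $V(C^\top w)\cap V(c^\top w)$. As long as $V(C^\top w)\ne V(w)$, Lemma 1 provides a $c$ for which this subspace is strictly smaller. Hence $\nu_S(d)\ge\min(d,\nu_S)$. ∎

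*Proof of Corollary 1.* Under (1.2), the hypothesis in Step 3 is true for every $S$. Conditioning on the first part gives (i).

For (ii), take an extremal law from Theorem 1 as the first law. For the second, draw $y$ from the same conditional law given $x_S$, independently of $x_T$. Its regression function is $F_A(x_S)$, and $v\mapsto\partial_vF_A$ has the same rank on $\mathbb R^p$ as on $\mathbb R^S$. ∎

*Proof of Corollary 2.* The value $\nu(X_j\mid u)$ is unchanged by invertible affine changes of $u$, and by replacing $X_j$ with a rescaled linear residual $z$. We may thus assume that $(u,z)$ is spherical.

Then $\psi$ is even in $\tau$, which forces $\eta=0$ in (S.1). It is also rotation invariant in $u$, so $V(z)$ is $\{0\}$ or $\mathbb R^S$. In the second case $z\perp\!\!\!\perp u$. The characteristic generator $\varphi$ of $x$ then satisfies $\varphi(a+b)=\varphi(a)\varphi(b)$ for $a,b\ge0$, and $x$ is Gaussian. Hence $\nu(X_j\mid u)=|S|$, and Theorem 1 applies with $C=e_j$. ∎

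### S3. Proof of Theorem 2

Under (c), $x_T$ is a linear function of $x_S$ plus independent noise. Thus $\nu_S=0$, and (b) follows from Theorem 1. Clearly (b) implies (a).

Assume (a). Since $d<s$, (2.2) gives $\nu_S=0$ whenever $|S|=s$. For each such $S$, there is thus a matrix $L_S$ with
$$x_T-L_Sx_S\ \perp\!\!\!\perp\ x_S.\tag{S.2}$$
Let $\chi$ be the continuous logarithm of the characteristic function of $x$ on a small ball about zero. In this proof, $W$ and $\operatorname{ex}$ refer to the Hessian space of $\chi$.

*Step 1: The excess is nonnegative.* If $\partial_v^2\chi=0$, then $\chi(tv)$ is linear in $t$ near zero, so $v^\top x$ is degenerate and $v=0$. Consequently, no nonzero $v\in\mathbb R^J$ is orthogonal to $W(J)$. This gives $\operatorname{ex}(J)\ge0$ for all $J$.

*Step 2: Each $W_j$ is a line.* By (S.2), $\chi(t)=\chi_1(t_S+L_S^\top t_T)+\chi_2(t_T)$. Hence $W(S)$ is orthogonal to the $(p-s)$-dimensional space
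$$N_S=\{(-L_S^\top b,\ b):b\in\mathbb R^T\}.$$
With Step 1, this gives $W(S)=N_S^\perp$ and $\operatorname{ex}(S)=0$.

The zero sets of a nonnegative submodular function are closed under intersection. Since $s<p$, every singleton is an intersection of sets of size $s$. Thus $W_j=\operatorname{span}(a_j)$. By Step 1, the $a_j$ are linearly independent and can be normalized so that $a_{jj}=1$.

*Step 3: The Gaussian block.* We have $\nabla\partial_j\chi=a_jD_j$, where $D_j=\partial_j^2\chi\ne0$ is invariant along $a_j^\perp$. Symmetry of second derivatives gives
$$a_{jl}D_j=a_{lj}D_l.$$
Suppose $a_{jl}\ne0$ with $l\ne j$. Then $a_{lj}\ne0$, and $D_j$ is proportional to $D_l$. It is therefore invariant along $a_j^\perp+a_l^\perp=\mathbb R^p$, and so it is constant.

Let $G=\{j:a_j\ne e_j\}$. For $j\in G$, $\partial_j\chi$ is affine, so $\chi$ is quadratic on $\mathbb R^G$ near zero. A characteristic function of this form near zero is Gaussian. Hence $x_G$ is Gaussian.

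*Step 4: Independence.* Let $j\notin G$. Then $a_j=e_j$ and, by Step 3, $a_{lj}=0$ for $l\ne j$. Take $S\ni j$ of size $s$. Since $e_j\in W(S)=N_S^\perp$, the column of $L_S$ indexed by $j$ vanishes. By (S.2),
$$X_j\perp\!\!\!\perp x_T\mid x_{S\setminus\{j\}}.$$
Now obtain $S'$ from $S$ by exchanging $j$ for an element of $T$. Then $e_j\in W(S')^\perp=N_{S'}$, so the row of $L_{S'}$ indexed by $j$ vanishes. Thus $X_j\perp\!\!\!\perp x_{S\setminus\{j\}}$.

Together these show that $X_j$ is independent of all other coordinates. As this holds for every $j\notin G$, (c) follows. ∎

### S4. Proof of Theorem 3

From now on, $\mathcal H$, $W$ and $\operatorname{ex}$ refer to $H=\log f$.

**Lemma 2.** *Under (C2), $\nu_S=\operatorname{ex}(T)$ for every $S$. In particular, $\operatorname{ex}\ge0$.*

*Proof.* By (S.1), $\xi=(v,\eta)$ lies in $\mathcal N(w)$ if and only if the following holds for every $t$ and almost every $u$: the conditional law of $w$ at $u+tv$ is its law at $u$ translated by $t\eta$.

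The conditional density is proportional to the positive continuous function $f(u,\cdot)$. The condition is therefore equivalent to $H(x+t\xi)-H(x)$ being free of $w$ for every $t$. This means that $\partial_j\partial_\xi H=0$ for all $j\in T$. Hence $\mathcal N(w)=W(T)^\perp$, and Lemma 1 gives
$$\nu_S=|S|-p+\dim W(T)=\operatorname{ex}(T).$$
For empty $S$, the same argument gives $W(T)^\perp=\{0\}$, because no probability law is translation invariant. ∎

**Lemma 3.** *Under (C2), if $\operatorname{ex}(T)\le k$ for every $T$, then $r^*\le7k$.*

*Proof. Step 1: Removing a small subspace.* Start from the empty set, and add an index whenever this raises the excess. The process stops at a set $T_0$ with $|T_0|\le\operatorname{ex}(T_0)\le k$. Put $W_0=W(T_0)$ and $N=W_0^\perp$. Then $\dim W_0\le2k$, and $\dim(W_0+W_j)\le\dim W_0+1$ for every $j$.

Thus the elements of $W_j$, viewed as linear forms on $N$, are multiples of a single form $\alpha_j$. We take $\alpha_j=0$ if $W_j\subseteq W_0$. There are then distributions $D_j$ such that
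$$\partial_j\partial_\xi H=\alpha_j(\xi)D_j,\qquad \xi\in N.\tag{S.3}$$

*Step 2: Few of the forms are proportional.* Call $j$ *regular* if $\alpha_j\ne0$ and no other $\alpha_l$ is a nonzero multiple of it. The remaining nonzero forms fall into $b$ proportionality classes, each with at least two members. None of their indices is in $T_0$.

Adding all these indices to $T_0$ raises the dimension of $W$ by at most $b$, and raises the cardinality by at least $2b$. Since the excess stays nonnegative, $b\le\operatorname{ex}(T_0)\le k$.

*Step 3: Regular coordinates.* Differentiating (S.3) gives
$$\alpha_j(\xi)\,\partial_lD_j=\alpha_l(\xi)\,\partial_jD_l,\qquad \xi\in N.$$
Let $j$ be regular and $l\ne j$. Choosing $\xi$ with $\alpha_j(\xi)=1$ and $\alpha_l(\xi)=0$ shows that $\partial_lD_j=0$. Hence $D_j$ depends on $x_j$ only, and $\alpha_l(\xi)\partial_jD_l=0$ for all $\xi\in N$. For $\xi,\xi'\in N$, it follows that
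$$\partial_j\partial_{\xi'}\partial_\xi H=\xi'_j\,\alpha_j(\xi)\,\partial_jD_j.$$
The left side is symmetric in $\xi$ and $\xi'$. If $D_j$ is not constant, there is therefore a number $c_j$ with
$$\xi_j=c_j\alpha_j(\xi),\qquad \xi\in N.$$

Among the regular indices with nonconstant $D_j$, let $J_1$ contain those with $c_j\ne0$ and $J_2$ those with $c_j=0$. For $j\in J_2$ we have $e_j\in W_0$, so $|J_2|\le2k$.

*Step 4: The univariate terms.* For $j\in J_1$, choose a distribution $h_j$ on $\mathbb R$ with $h_j''=D_j/c_j$. By (S.3), $\partial_j\partial_\xi\{H-h_j(x_j)\}=0$ for $\xi\in N$.

We check that $h_j$ is continuous. Take $\xi\in N$ with $\xi_j=1$. The mixed difference of $H$ with steps $te_j$ and $t'\xi$ equals
$$h_j(x_j+t+t')-h_j(x_j+t)-h_j(x_j+t')+h_j(x_j).$$
Average over $t$ and $t'$ against a smooth compactly supported density. The difference of $H$ stays continuous, and the first three terms become smooth. Thus $h_j$ is continuous.

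Put $\widetilde H=H-\sum_{j\in J_1}h_j(x_j)$. For $\xi\in N$, $\partial_j\partial_\xi\widetilde H$ is zero if $j\in J_1$ and equals $\alpha_j(\xi)D_j$ otherwise.

*Step 5: The quadratic term.* Let $N'$ consist of the $\xi\in N$ with $\alpha_j(\xi)=0$ for all $j$ that are in $J_2$ or are not regular. Its codimension in $\mathbb R^p$ is at most $2k+2k+k=5k$. For $\xi\in N'$, the vector $\nabla\partial_\xi\widetilde H$ is constant.

Let $Q=\int\widetilde H\,\nabla^2\phi_0$ for a test function with $\int\phi_0=1$. Then $Q$ is symmetric and $\nabla\partial_\xi\widetilde H=Q\xi$ on $N'$. By Step 4, $Qe_j\in W_0$ for $j\in J_1$.

Let $P$ be the coordinate projection on $J_1$, let $G$ be the complement of $J_1$, and put $Q_G=(I-P)Q(I-P)$. The matrix $QP$ has rank at most $2k$. Therefore
$$N''=N'\cap\ker(QP)$$
has codimension at most $7k$. For $\xi\in N''$, both $PQ\xi$ and $QP\xi$ vanish, so $Q_G\xi=Q\xi$.

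Thus every derivative of $\widetilde H-x^\top Q_Gx/2$ along $N''$ is constant. After subtraction of a linear function, it is invariant along $N''$. It then equals $h_0(U^\top x)$, where the columns of $U$ span $N''^\perp$ and $h_0$ is continuous. Absorbing the linear function into $Q_0$ and the $h_j$ gives (3.1) with $r\le7k$. ∎

*Proof of (i).* Under (3.1), each $W_j$ lies in $\operatorname{span}(U)$ plus one line. That line is spanned by $(\nabla^2Q_0)e_j$ if $j\in G$, and by $e_j$ otherwise. Hence $\operatorname{ex}(T)\le r^*$, and Lemma 2 and (2.2) apply.

*Proof of (ii).* Let $|S|=s$. If $\nu_S>k$, then (2.2), together with $d>k$ and $s>d+k$, gives $\delta_S(d)>d+k$. Hence $\operatorname{ex}(T)\le k$ whenever $|T|=p-s$.

We extend this to all $T$. Rado's (1942) theorem states that subspaces $W_1,\dots,W_p$ contain linearly independent vectors $a_j\in W_j$ if $\dim\sum_{j\in J}W_j\ge|J|$ for all $J$. By Lemma 2, such a basis $a_1,\dots,a_p$ exists. In this basis, $\operatorname{ex}(T)$ is the dimension of the projection of $W(T)$ on the coordinates outside $T$.

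Suppose that $\operatorname{ex}(T)>k$ for some $T$. A nonzero minor of order $k+1$ witnesses this. It involves $k+1$ coordinates $S_1$ outside $T$, and vectors from spaces $W_j$ with $j$ in a set $T_1\subseteq T$ of size at most $k+1$. Since $k<s<p-k$, there is a set $T'$ of size $p-s$ that contains $T_1$ and is disjoint from $S_1$. The same minor gives $\operatorname{ex}(T')>k$, a contradiction.

Lemma 3 now gives $r^*\le7k$. Lemma 2 and (2.2) give the last claim.

*Proof of (iii).* Part (i) gives $\Delta\le r^*$. If $\nu_S\ge2\Delta+2$ for some $S$, then $|S|\ge2\Delta+2$. Formula (2.2) with $d=\Delta+1$ then gives $\delta_S(d)\ge d+\Delta+1$, which is impossible. Hence Lemma 3 applies with $k=2\Delta+1$. ∎

### S5. Proof of Theorem 4

For a subspace $E$, let $\mathcal HE=\operatorname{span}\{Mt:M\in\mathcal H,\ t\in E\}$ and $\operatorname{ex}(E)=\dim\mathcal HE-\dim E$. Choose linear coordinates in which the retained variables are a basis of the combinations $R^\top x$. By Lemma 2, the corresponding value of $\nu_S$ is $\operatorname{ex}(\ker R^\top)$.

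If $H=Q_0+h_0(U^\top x)$, then $\mathcal HE\subseteq(\nabla^2Q_0)E+\operatorname{span}(U)$. Thus $\operatorname{ex}(E)\le r^\circ$, and Theorem 1 gives the first claim.

For the converse, apply the proof of Theorem 3(ii) in every linear coordinate system. It gives $0\le\operatorname{ex}(E)\le k$ for every $E$. Add vectors one at a time while the excess rises, as in Lemma 3. This produces a space $W_0$ of dimension at most $2k$ such that $\dim(W_0+\mathcal Ht)\le\dim W_0+1$ for every $t$.

Let $\Pi$ be the orthogonal projection on $N=W_0^\perp$, and note that $\dim N\ge p-2k\ge2$. At each $t$, the vectors $\Pi Mt$, $M\in\mathcal H$, are collinear. The ranges of the maps $\Pi M$ together span $N$, since $\mathcal H\mathbb R^p=\mathbb R^p$. Two maps of rank one with different ranges would violate collinearity at a point outside both kernels. Hence some $\Pi M_0$ has rank at least two.

For any $M\in\mathcal H$, write $\Pi Mt=\lambda(t)\Pi M_0t$ off the kernel of $\Pi M_0$. By additivity, $\lambda(t)=\lambda(t')$ whenever $\Pi M_0t$ and $\Pi M_0t'$ are linearly independent. Since the rank is at least two, $\lambda$ is constant. Thus every $\Pi M$ is a multiple of $\Pi M_0$, and there is a distribution $D$ with
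$$\nabla\partial_\xi H=D\,M_0\xi,\qquad \xi\in N.$$

By symmetry of third derivatives, $\nabla D$ is parallel to every nonzero $M_0\xi$ with $\xi\in N$. These vectors span at least two dimensions, so $D$ is constant. After subtraction of a linear function, $H-D\,x^\top M_0x/2$ is therefore invariant along $N$. Hence $r^\circ\le2k$. ∎
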